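# On the Convergence of Over-Parameterized Variational Autoencoders: Gaussian Encoders Make Training NP-Hard at Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterization lets gradient descent minimize the training loss of a supervised network in polynomial time. Whether it does the same for the evidence lower bound (ELBO) of a non-linear Variational Auto-Encoder (VAE) has remained open. We prove that it does not, unless NP ⊆ BPP. For $n$ well-separated points in the unit ball, the optimal ELBO of a Gaussian VAE is NP-hard to approximate within $c/\log\log n$ nats per sample, even when width, depth and latent dimension are unlimited. Under the exponential time hypothesis, this accuracy requires time $\exp(n/\mathrm{polylog}\,n)$. The proof rests on a sharp, dimension-free bound on the ELBO, whose near-equality cases cut the latent space into thin, locally parallel slabs. We then identify the Gaussian encoder as the cause. With a categorical encoder, a resampled stochastic gradient method converges to the global optimum on every data set, and reaches the same accuracy with $n^{O(\log\log n)}$ latent codes.

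**Keywords:** Variational Auto-encoder, Over-parameterization, Global Convergence, NP-hardness

## 1 Introduction

Variational Autoencoders (VAEs) [1] fit a latent variable model by maximizing the Evidence Lower Bound (ELBO). In the standard design, the prior and the approximate posterior are Gaussian, and the encoder and decoder are neural networks. The training problem is non-convex. In supervised learning, non-convexity stops being an obstacle once the network is wide enough [2–4], and it is natural to expect the same for VAEs.

Wang and Huang [5] pursued this expectation with Neural Tangent Kernel (NTK) techniques, and gave a linear convergence rate for a VAE with a wide latent layer. Their objective differs from the ELBO in two ways. The latent noise is averaged before the loss is taken, and the KL term is measured against each sample's own initial posterior. As a result, different samples never compete for room under a shared prior. The motivating question therefore remains: *can a sufficiently large VAE be trained efficiently to a global optimum of the ELBO itself?*

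In this work, we answer this question negatively for all training algorithms and all network sizes. The competition for room turns out to be a packing problem that extra latent dimensions do not relax. Our contributions are as follows:

- We prove that approximating the optimal ELBO of a Gaussian VAE within $c/\log\log n$ nats is NP-hard. The result allows arbitrary measurable decoders, full covariance matrices and any latent dimension.
- We determine the optimal ELBO of the satisfiable instances to second order, and describe their near-optimal solutions. At this precision, one latent dimension is as good as any number.
- We prove global convergence of a stochastic gradient method for VAEs with a categorical encoder, with width and rate independent of the data dimension. Under the exponential time hypothesis, the Gaussian ELBO is thus far harder to maximize than the likelihood it was designed to replace.

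## 2 Related Work

**Convergence Analysis of Over-parameterized Neural Networks.** Jacot et al. [2] introduced the NTK. Du et al. [3] and Allen-Zhu et al. [4] proved polynomial-time global convergence for non-degenerate or separated data, and Nguyen et al. [6] treated deterministic auto-encoders. Classical hardness results, starting with Blum and Rivest [7], restrict the size of the network. Wang and Pilanci [8] obtained hardness for wide ReLU networks from a penalty on the weights. Our result neither restricts nor penalizes the networks.

For Gaussian mixtures, Yan et al. [9] studied Wasserstein–Fisher–Rao descent on the likelihood. Wang et al. [10] proved that it converges globally from an initial measure of full support, and that it can fail when the particles start at the data. Gupta and Mukherjee [11] gave certified algorithms whose cost is exponential in the dimension. Lee et al. [12] gave a quasi-polynomial algorithm for the related problem of finding a mode. Our convergence theorem concerns gradient dynamics with finitely many particles started at the data.

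**Theoretical study of VAEs.** Lucas et al. [13] showed that the ELBO of a linear VAE adds no spurious local maxima to the likelihood. For non-linear VAEs, Surendran et al. [14] proved rates of convergence to stationary points, and Dai et al. [15] constructed bad local minima for a particular decoder. Rezende and Viola [16] observed that high-capacity VAEs divide the latent space among the training points. We determine the shape of this division for Gaussian encoders. To our knowledge, no earlier work proves hardness of training a VAE of unrestricted size.

Our reduction follows the tradition of geometric traveling salesman reductions [17], and its $120^\circ$ condition comes from Steiner trees [18]. The function $\psi$ below plays the role of a paired calibration [19].

## 3 Problem Setup and Preliminary

### 3.1 Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\varphi$ is the standard normal density on $\mathbb R$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. Asymptotic notation refers to $n\to\infty$ and is uniform in the latent dimension.

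### 3.2 Variational Auto-encoder

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be the data. A VAE consists of a prior $p$, encoder distributions $q_i=q(\cdot\mid\mathbf x_i)$ and a decoder $\mathbf f$. Its loss is

$$
L=\frac1n\sum_{i=1}^n\Big[\frac1{2\beta}\,\mathbb E_{\mathbf z\sim q_i}\|\mathbf x_i-\mathbf f(\mathbf z)\|^2+\mathrm{KL}(q_i\|p)\Big].\tag{1}
$$

Up to an additive constant, this is the negative ELBO for the likelihood $\mathcal N(\mathbf f(\mathbf z),\beta\mathbf I)$. Equivalently, $\beta L$ is the $\beta$-VAE objective.

### 3.3 Encoders and Objective Function

A **Gaussian VAE** has $p=\mathcal N(\mathbf 0,\mathbf I_m)$ and Gaussian $q_i$. Let $L_{\rm G}$ be the infimum of (1) over all $m$, all Gaussian $q_i$ and all measurable $\mathbf f$. This is the best value that over-parameterization can offer.

For a probability measure $\pi$ on $\mathbb R^d$, put

$$
k_i(\mathbf y)=e^{-\|\mathbf x_i-\mathbf y\|^2/2\beta},\qquad L(\pi)=-\frac1n\sum_i\log\int k_i\,d\pi,\qquad L_*=\min_\pi L(\pi).
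$$

The minimum exists because $\pi$ may be restricted to the convex hull of the data. The empirical measure gives $L_*\le\log n$. Since the ELBO is at most the log-likelihood, every VAE has $L\ge L_*$.

A **categorical VAE** has a finitely supported prior $\pi$ on codes $\mathbf y\in\mathbb R^d$. Its decoder outputs the code, and its encoder is the softmax layer $q_i(\mathbf y)\propto\pi(\mathbf y)k_i(\mathbf y)$. Its loss (1) equals $L(\pi)$.

## 4 Theoretical Results

We first fix the definitions, then state the hardness theorem, and finally show what changes without the Gaussian encoder.

### 4.1 Definition and Assumptions

**Definition 1 (Training algorithm).** A training algorithm is a randomized procedure that receives the data and $\beta$. It outputs a latent dimension, Gaussians $q_i$, and a circuit computing $\mathbf f$. It has *accuracy* $\varepsilon$ if $L\le L_{\rm G}+\varepsilon$ with probability at least $2/3$.

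This covers gradient methods with any architecture and initialization.

**Definition 2 (Spread graph).** A triangle-free graph $G$ of maximum degree at most three on points $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$ is *spread* if adjacent points are at distance $1$ and all other pairs are at distance at least $\sqrt3$. We write $\mathrm{pc}(G)$ for the least number of vertex-disjoint paths that cover its vertices.

The randomized exponential time hypothesis (ETH) states that no randomized algorithm decides 3-SAT on formulas of size $S$ in time $2^{o(S)}$ [20]. We use the quasi-linear PCP theorem [21], with the bounded-occurrence reduction of [22], in the following form.

**Fact 1.** There are constants $\gamma>0$ and $k\ge2$, and a polynomial-time map from 3-CNF formulas of size $S$ to formulas with $M$ variables, $S\le M\le S\,\mathrm{polylog}\,S$, with these properties. Each clause has two or three distinct variables, and each variable occurs at most $k$ times. Satisfiable formulas remain satisfiable. For unsatisfiable inputs, every assignment violates at least $\gamma M$ clauses.

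### 4.2 Optimization analysis

**Theorem 1.** *There is a constant $c>0$ for which the following problem is NP-hard. The input consists of $n$ rational points in the unit ball of $\mathbb R^d$, with $d=O(n)$ and pairwise distances at least $c$, together with rationals $\beta\in[\log^{-2}n,1]$ and $\theta$. The task is to distinguish between two cases:*

1. *Some Gaussian VAE with one latent dimension, whose encoder and decoder are two-layer ReLU networks of width $n\,\mathrm{polylog}\,n$, has $L\le\theta$.*
2. *Every Gaussian VAE has $L\ge\theta+c/\log\log n$.*

*Consequently, no polynomial-time training algorithm has accuracy $c/(2\log\log n)$ on such data unless* NP ⊆ BPP*. Under randomized ETH, there is a constant $C$ such that none running in time $\exp(n/\log^Cn)$ has this accuracy.*

Unused latent coordinates can be set to the prior. The theorem therefore also holds for any prescribed latent dimension, with diagonal or full covariances. Unless NP ⊆ BPP, it excludes every guarantee of $\varepsilon$-optimality with size and running time polynomial in $n$, $d$, $1/\beta$, $1/\varepsilon$ and the inverse separation of the data. Such a guarantee does hold for supervised networks [4].

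### 4.3 Effect of the Gaussian encoder

We now train a categorical VAE with $m$ movable codes for $T$ steps. Each code carries a counter, so its state is $s=(\mathbf y,a)$ with $a\ge1$. A gradient step on $\frac12\|\mathbf x_i-\mathbf y\|^2$ with learning rate $1/(a+1)$ gives

$$
s\oplus i=\Big(\mathbf y+\frac{\mathbf x_i-\mathbf y}{a+1},\ a+1\Big).
$$

Let $\nu$ be uniform on the states $(\mathbf x_i,1)$, and set $\pi_0=\nu$. At step $t$, draw $m$ independent pairs $(i,s)$, with $i$ uniform and $s$ sampled from the encoder of $\pi_t$ at $\mathbf x_i$. Let $\hat\pi_{t+1}$ be uniform on the resulting $m$ states $s\oplus i$, and set

$$
\pi_{t+1}=(1-1/T)\,\hat\pi_{t+1}+\nu/T.\tag{2}
$$

Thus every sampled gradient step creates its own code. The rule combines MacQueen's update [23] with particle resampling [24].

**Theorem 2.** *Let $n,T\ge2$, $\delta\in(0,1)$ and $m\ge(nT)^{C\log T}\log(2/\delta)$. For any data in any dimension and any $\beta>0$, with probability at least $1-\delta$,*

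$$
\frac1T\sum_{t<T}L(\pi_t)\le L_*+\frac{6+(1+L_*)(1+\log T)}{T}.
$$

With $T=\lceil\log^2n\rceil$, the best iterate has error $O(\log\log n/\log n)$ after $d\,n^{O(\log\log n)}$ operations. Every $\pi_t$ is the law of a step function of one standard Gaussian variable. Hence the *likelihood* of the standard VAE model can be maximized to this accuracy in quasi-polynomial time, whereas its Gaussian ELBO needs nearly exponential time under randomized ETH.

## 5 Proofs

We show that an optimal Gaussian VAE must arrange the data along paths, and then prove Theorem 2. The first step is to construct the data.

**Lemma 1.** *There are constants $R,\gamma_0>0$ and a polynomial-time map from 3-CNF formulas of size $S$ to spread graphs with $\|\mathbf v_i\|\le R$, $S\le n\le S\,\mathrm{polylog}\,S$ and $d=O(n)$. If the formula is satisfiable, then $\mathrm{pc}(G)=O(n/\log n)$. Otherwise $\mathrm{pc}(G)\ge\gamma_0n$.*

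*Proof of Lemma 1.* Apply Fact 1, and let $Q=2+\lceil\log M\rceil$.

(1) *The graph.* For every variable and every copy index $\ell\in\mathbb Z/Q\mathbb Z$, take a ring, that is, a cycle on the vertices $0,\dots,4k-1$. Its perfect matching $\{2j,2j+1\}_j$ means "true", and its other perfect matching means "false".

For occurrence $r\in\{0,\dots,k-1\}$ of the variable, reserve the edge $\{4r+1,4r+2\}$ if the literal is positive, and $\{4r+2,4r+3\}$ otherwise. A reserved edge is selected exactly when its literal is false. No ring edge joins two different reserved edges.

We attach exactly one *chain* to each ring vertex. A chain is a path of constant length from an even vertex of one ring to an odd vertex of another.

- For each clause and copy, order its reserved edges cyclically. Join the even end of each to the odd end of the next. These chains and edges form the *clause loop*.
- Join the remaining even vertices of each ring bijectively to the remaining odd vertices of the same variable's ring in copy $\ell+1$. These are the *transit chains*.

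The graph is triangle-free, has maximum degree three, and has $n=\Theta(MQ)$ vertices.

(2) *Path covers.* Given a satisfying assignment, take all chains and the selected matchings. They cover the vertices by disjoint cycles, which we orient so that every chain runs from even to odd. A cycle without a transit chain would be the loop of a violated clause. Every cycle therefore contains at least $Q$ transit chains, and $\mathrm{pc}(G)\le n/Q$.

Conversely, take a cover by $P$ paths. Call a ring intact if its vertices and the interior vertices of its chains all have degree two in the cover. At most $4P$ rings are not intact. At an intact ring, the cover uses every chain and one perfect matching, which defines a truth value. Give the other rings arbitrary values. A violated clause must meet a non-intact ring, since otherwise the cover contains its loop. For an unsatisfiable formula this gives $4Pk\ge\gamma MQ$.

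(3) *The embedding.* Give every ring four coordinates of its own, and every chain one. Place the vertices of a ring at

$$
\mathbf v_j=\big(R_1,\ \varrho\cos\tfrac{\pi j}{2k},\ \varrho\sin\tfrac{\pi j}{2k},\ (-1)^j\vartheta\big),\qquad 2\varrho\sin\tfrac{\pi}{2k}=\sqrt3 .
$$

Choose $\vartheta$ so that consecutive vertices are at distance one. This is possible because $2\varrho\sin\frac\pi{4k}<1$. Non-consecutive vertices are at distance at least $\sqrt3$.

The vector $\mathbf u_j=2\mathbf v_j-\mathbf v_{j-1}-\mathbf v_{j+1}$ has unit length. The product $\langle\mathbf u_j,\mathbf v_j-\mathbf v_l\rangle$ is non-negative for all $l$, and equals $1/2$ for $l=j\pm1$. Expanding the square, for $j\ne l$ and $t,t'\in\{0\}\cup[1,\infty)$ we get

$$
\|(\mathbf v_j+t\mathbf u_j)-(\mathbf v_l+t'\mathbf u_l)\|^2\ge3,\tag{3}
$$

unless $l=j\pm1$ and $t=t'=0$. Indeed, for $l=j\pm1$ the left side is at least $1+t+t'+(t-t')^2$.

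Consider a chain from $\mathbf v$ to $\mathbf v'$, with associated vectors $\mathbf u,\mathbf u'$ and its own unit coordinate vector $\mathbf e$. Put $\mathbf a=\mathbf v+(1+2^{-1/2})\mathbf u$, define $\mathbf a'$ likewise, and let $\mathbf w$ be the unit vector along $\mathbf a'-\mathbf a$. The number $N=\|\mathbf a'-\mathbf a\|-\sqrt2$ is the same for all chains. Fix $R_1\ge10$ so that it is an integer. The chain takes the unit steps

$$
\mathbf u,\ \tfrac{\mathbf u+\mathbf e}{\sqrt2},\ \mathbf e,\ \mathbf e,\ \tfrac{\mathbf e+\mathbf w}{\sqrt2},\ \underbrace{\mathbf w,\dots,\mathbf w}_{N},\ \tfrac{\mathbf w-\mathbf e}{\sqrt2},\ -\mathbf e,\ -\mathbf e,\ -\tfrac{\mathbf u'+\mathbf e}{\sqrt2},\ -\mathbf u'.
$$

Within a chain, non-consecutive vertices are at distance at least $(2+\sqrt2)^{1/2}>\sqrt3$. A vertex whose $\mathbf e$-coordinate is at least $2$ is at distance at least $2$ from all vertices outside its chain. After the chain coordinates are deleted, every other vertex becomes a point $\mathbf v_j+t\mathbf u_j$ with $t\in\{0,1,1+2^{-1/2}\}$. Such points are separated by (3) within one ring, and by at least $R_1$ across rings. So the graph is spread, and its vertices have bounded norm. ∎

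Spread graphs are useful because one decoder output cannot serve many data points.

**Lemma 2.** *Let $G$ be spread, let $\mathbf y\in\mathbb R^d$, and put $t_i=(1-\|\mathbf v_i-\mathbf y\|)_+$. At most five of the $t_i$ are positive, and $\sum_it_i\le1$. If $i\neq j$ are non-adjacent and $t_i,t_j>0$, then $t_i+t_j\le2-\sqrt3$.*

*Proof of Lemma 2.* The last claim is the triangle inequality. Put $r_i=\|\mathbf v_i-\mathbf y\|$ and $V=\{i:r_i<1\}$. For positive weights on any subset of the vertices,

$$
\sum_{i<j}w_iw_j\|\mathbf v_i-\mathbf v_j\|^2\le\Big(\sum_iw_i\Big)\sum_iw_ir_i^2.\tag{4}
$$

With equal weights, (4) shows that $V$ has no independent triple. It has no triangle either, so $|V|\le5$. Any four of its vertices induce a perfect matching, a path or a four-cycle, and hence split into two non-adjacent pairs. Thus $|V|\ge4$ gives $\sum t_i\le\frac52(2-\sqrt3)<1$. The case $|V|\le2$ is immediate.

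Finally, let $V=\{1,2,3\}$ with $1,3$ non-adjacent, and put $u=r_1+r_3$. All three $r_i$ are positive. Taking $w_i=1/r_i$ in (4) gives

$$
u+3r_2\le(u+r_2)(ur_2+u^2/4).
$$

If $u+r_2<2$, the right side is less than $2ur_2+u^2/2<u+\frac32ur_2<u+3r_2$, a contradiction. So $\sum t_i=3-u-r_2\le1$. ∎

We now fix the scale. Put

$$
b=2\sqrt{\log\log n},\qquad \Lambda=\frac{2}{\pi b\varphi(b)},\qquad \kappa=\log\frac{2b}{\sqrt{2\pi e}},\qquad L_0=\log n+\kappa+\frac1{b^2}.
$$

Note that $\Lambda=\Theta(b^{-1}\log^2n)$, and that $\log n$ exceeds every power of $b$. Given a spread graph with $\|\mathbf v_i\|\le R$, take $\mathbf x_i=\mathbf v_i/2R$ and $\beta=1/(8R^2\Lambda)$. After rescaling the decoder,

$$
L=\frac1n\sum_i\Big[\Lambda\,\mathbb E_{q_i}\|\mathbf v_i-\mathbf f\|^2+\mathrm{KL}(q_i\|p)\Big].
$$

The next lemma shows that one latent dimension attains $L_0$ when the graph has a small path cover.

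**Lemma 3.** *If $\mathrm{pc}(G)=O(n/\log n)$, then some VAE of the form in case 1 of Theorem 1 has $L\le L_0+o(b^{-2})$.*

*Proof of Lemma 3.* Cut the paths into $O(n/\log n)$ paths with at most $\sqrt n$ vertices each. Partition $[-b,b]$ into intervals, one for each path, giving a path with $\ell$ vertices prior mass proportional to $\ell+1$. Each interval has length $O(n^{-1/2}\log^2n)$, so $\varphi$ is constant on it up to a factor $1+o(b^{-2})$.

Divide the interval into $\ell+1$ equal pieces, and write their length as $2b\sigma$. Let the interior division points be the means $\mu_i$, in path order, and set $q_i=\mathcal N(\mu_i,\sigma^2)$. Then $2b\sigma\varphi(\mu_i)=(1+o(b^{-2}))/n$, so

$$
\mathrm{KL}(q_i\|p)=-\log\big(\sigma\varphi(\mu_i)\sqrt{2\pi e}\big)+\sigma^2/2=\log n+\kappa+o(b^{-2}).\tag{5}
$$

Between consecutive means $\mu_i<\mu_j$ of a path, define

$$
\mathbf f(\mu_i+\sigma\xi)=\mathbf v_i+\frac{\mathbf v_j-\mathbf v_i}{1+e^{-2b(\xi-b)}},\qquad0\le\xi<2b.
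$$

On the two end pieces, let $\mathbf f$ be the corresponding end vertex. Outside $[-b,b]$, let $\mathbf f=\mathbf 0$. Since $\varphi(b+u/b)\le\varphi(b)e^{-u}$,

$$
\Lambda\,\mathbb E_{q_i}\|\mathbf v_i-\mathbf f\|^2\le\frac{2\Lambda\varphi(b)}b\int_{\mathbb R}\frac{e^{-u}\,du}{(1+e^{-2u})^2}+O(\Lambda e^{-2b^2})=\frac1{b^2}+o(b^{-2}),
$$

because the integral equals $\pi/4$.

Now interpolate $\mathbf f$ linearly, using a grid of mesh $\Theta(\sigma/\Lambda^2)$ in each interval. This adds $O(b/\Lambda)$ to the bound, including the cells that contain jumps. The result is a two-layer ReLU network of width $O(nb\Lambda^2)$. A two-layer ReLU network of width $O(n)$ interpolates the encoder parameters at the $n$ distinct data points. ∎

For the lower bound, we charge each data point for the prior mass it occupies. Define

$$
\psi(t)=\frac8\pi\int_0^t\sqrt{u(1-u)}\,du,\qquad\text{so that}\quad\psi(t)+\psi(1-t)=1.
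$$

For $0<t'<1$, the function $t\mapsto\psi(t+t')-\psi(t)$ is strictly concave on $[0,1-t']$ and equals $\psi(t')$ at both ends. Hence $\psi(t)+\psi(t')\le\psi(t+t')$, strictly if $t,t'>0$ and $t+t'<1$. It follows that $\sum t_i\le1$ implies $\sum\psi(t_i)\le1$. Equality requires that at most two $t_i$ are positive and that they sum to one.

Given any Gaussian VAE, set $t_i(\mathbf z)=(1-\|\mathbf v_i-\mathbf f(\mathbf z)\|)_+$ and

$$
J(q,t)=\mathrm{KL}(q\|p)+\Lambda\int(1-t)^2dq+n\int\psi(t)\,dp-1 .
$$

Then

$$
L\ge\frac1n\sum_iJ(q_i,t_i)+\int\Big(1-\sum_i\psi(t_i)\Big)dp,\tag{6}
$$

and the last integrand is non-negative by Lemma 2. This decouples the data points. The next lemma, which is the core of the proof, solves the one-point problem in every latent dimension. Call a set *negligible* if its $p$-measure is $o(1/(nb^2))$.

**Lemma 4.** *For every Gaussian $q$ on $\mathbb R^m$ and every measurable $t:\mathbb R^m\to[0,1]$,*

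$$
J(q,t)\ge L_0-o(b^{-2}).
$$

*If $J(q,t)\le L_0+o(b^{-2})$, then there are a unit vector $\mathbf e$ and numbers $\mu$ and $h>0$ with $h(1+|\mu|)\to0$ and $2nh\varphi(\mu)\to1$ such that, for every fixed $\varepsilon>0$,*

$$
\Big|t(\mathbf z)-\frac1{1+e^{b^2(y^2-1)}}\Big|\le\varepsilon,\qquad y=\frac{\langle\mathbf e,\mathbf z\rangle-\mu}{h},\tag{7}
$$

*outside a negligible set.*

*Proof of Lemma 4.* We may assume that $J\le L_0+1$. Expectations are under $q$.

(1) *Eliminating $t$.* Put $A=\pi\Lambda/4=e^{b^2/2-\kappa-1/2}$, $\rho=n\,dp/dq$ and $r=\rho/A$. Then

$$
J+1=\mathrm{KL}(q\|p)+n\int F(r,t)\,dp,\qquad F(r,t)=\frac{4(1-t)^2}{\pi r}+\psi(t).
$$

Since $\partial_tF=\frac8\pi(1-t)\big(\sqrt{t/(1-t)}-1/r\big)$, the unique minimizer is $t_*(r)=1/(1+r^2)$. The minimum is

$$
F_*(r)=\psi\Big(\frac1{1+r^2}\Big)+\frac{4r^3}{\pi(1+r^2)^2}.
$$

It is non-increasing and at least $c\min(1,1/r)$. Moreover,

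$$
|t-t_*(r)|\ge\varepsilon\quad\Longrightarrow\quad F(r,t)-F_*(r)\ge c_\varepsilon>0\tag{8}
$$

uniformly in $r$. For $r$ in a compact range this follows from uniqueness. The difference diverges as $r\to0$, and tends uniformly to $\psi(t)$ as $r\to\infty$.

The function $F_*(e^u)-\mathbf 1_{u<0}$ is $O(e^{-|u|})$ and has integral one. Indeed, the $\psi$ term cancels the indicator by symmetry, and $\int_0^\infty r^2(1+r^2)^{-2}dr=\pi/4$. Substituting $|w|=B+u/B$ and using dominated convergence gives

$$
\int_{-2b}^{2b}F_*\big(e^{(w^2-B^2)/2}\big)\,dw=2B+\frac{2+o(1)}B\qquad\text{whenever }B/b\to1.\tag{9}
$$

(2) *Crude bounds.* Rotate so that $z_j=\mu_j+\sigma_j\xi_j$ under $q$, with independent standard Gaussians $\xi_j$. Put $a_j=1-\sigma_j^2$ and $\tau_j=-\mu_j\sigma_j$. Then $\log\rho=Y-\Delta$, where

$$
Y=\sum_jY_j,\qquad Y_j=\tfrac12a_j(\xi_j^2-1)+\tau_j\xi_j,\qquad\Delta=\mathrm{KL}(q\|p)-\log n\ge-\log n.
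$$

The lower bound on $F_*$ gives

$$
\Delta+c\,\mathbb E\min(e^{Y-\Delta},A)\le\log b+C.\tag{10}
$$

Every Gaussian polynomial $P$ of degree at most two satisfies $\mathbb EP^4\le81(\mathbb EP^2)^2$ [25]. With the Paley–Zygmund inequality, this gives $\Pr(Y\ge cs)\ge c$, where $s^2=\mathbb EY^2$. Hence $\Delta+c\min(e^{cs-\Delta},A)\le\log b+C$. Since $A/\log n\to\infty$, the minimum is attained by its first argument. It follows that

$$
|\Delta|+s=O(\log b).
$$

In particular, $\rho\le A$ when $Y\le b^2/4$. Thus (10) yields

$$
\mathbb E[e^Y;\,Y\le b^2/4]\le c^{-1}e^{\Delta}(\log b+C-\Delta)\le C_1b.\tag{11}
$$

(3) *One direction is very thin.* For $0\le\lambda\le1$,

$$
K(\lambda):=\log\mathbb Ee^{\lambda Y}=\frac{\lambda^2}2\sum_j\Big[\int_0^1\frac{a_j^2u\,du}{1-\lambda a_ju}+\frac{\tau_j^2}{1-\lambda a_j}\Big].\tag{12}
$$

Let $a_*=\max(0,\max_ja_j)<1$. Comparing terms gives

$$
\frac{K(\lambda')}{\lambda'^2}\le\frac{K(\lambda)}{\lambda^2}\cdot\frac{1-\lambda a_*}{1-\lambda'a_*},\qquad0<\lambda\le\lambda'\le1.\tag{13}
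$$

Also $K(1)=\mathrm{KL}(q\|p)\ge\frac12\log n$. We can therefore choose $\lambda_0\in(0,1)$ with $e^{K(\lambda_0)}=C_1b+2$. By (11), $\mathbb E[e^{\lambda_0Y};Y>b^2/4]\ge1$. For $\lambda_1=\lambda_0+\lambda_0(1-\lambda_0)/2$, this and (13) imply

$$
(\lambda_1-\lambda_0)\,b^2/4\le K(\lambda_1)\le\tfrac92K(\lambda_0)=O(\log b).
$$

So $\lambda_0(1-\lambda_0)=O(b^{-2}\log b)$. If $\lambda_0\le1/2$, then (12) would give $K(\lambda_0)\le\lambda_0^2s^2=o(1)$, which is false. Hence $1-\lambda_0=O(b^{-2}\log b)$.

Applying (13) to $\lambda_0$ and $1$ gives $1-a_*=O(\log b/\log n)$. Let coordinate $1$ attain $a_*$, and drop its index. Its term in $K(\lambda_0)$ bounds $\tau$, because $1-\lambda_0a\le1-\lambda_0+\sigma^2$. We obtain

$$
\sigma^2=O(\log b/\log n),\qquad\tau^2=O(b^{-2}\log^2b).
$$

In particular, $\sigma$ is smaller than every power of $1/b$.

(4) *Integrating along that direction.* Put $\eta=\Delta-\kappa-\sum_{j\ne1}Y_j$. This variable depends only on the other coordinates, whose law we call $q'$. We have $\mathbb E\eta=\Delta-\kappa$ and $\mathbb E\eta^4=O(\log^4b)$, so

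$$
\mathbb E[1+|\eta|;\ |\eta|>b]=o(b^{-2}).\tag{14}
$$

Let $w=\xi+\tau$. On the slab $\{|w|\le2b\}$, direct substitution gives

$$
\log r=\frac{w^2-b^2-\tau^2}2-\eta+O(\sigma^2b^2),\qquad n\,dp=\frac{e^{-\eta+\tau w-\tau^2+O(\sigma^2b^2)}}{2b}\,dw\,dq'.\tag{15}
$$

Fix the other coordinates with $|\eta|\le b$. By monotonicity, $F_*(r)\ge F_*(e^{(w^2-B^2)/2})$ for $B^2=b^2+2\eta-C\sigma^2b^2$. This lower bound is even in $w$, and its integral against $w^2$ is at least $(\frac23-o(1))b^3$. We may therefore replace $e^{\tau w}$ by $\cosh\tau w\ge1+\tau^2w^2/2$. By (9) and $B/b\ge1-(2|\eta|+o(1))/b^2$, the $w$-integral of $F_*(r)$ against the density in (15) is at least

$$
e^{-\eta}\Big(1+\frac{1-2|\eta|-o(1)}{b^2}+\frac{\tau^2b^2}9\Big).
$$

Put $\chi(\eta)=e^{-\eta}+\eta-1\ge0$. For $|\eta|\le b$,

$$
\tfrac12\chi(\eta)+e^{-\eta}\,\frac{1-2|\eta|-o(1)}{b^2}\ge\frac{1-o(1)}{b^2}.
$$

This is clear for $|\eta|\le b^{-1/2}$. For $b^{-1/2}\le|\eta|\le1$, use $\chi\ge\eta^2/3$. For $1\le|\eta|\le b$, use $\chi\ge c(1+e^{-\eta})$.

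Let $\Omega=\{|w|\le2b,\ |\eta|\le b\}$. Since $\mathrm{KL}(q\|p)=\log n+\kappa+\mathbb E\eta$, the last two displays and (14) give

$$
\begin{aligned}
J\ge{}&L_0-o(b^{-2})+\tfrac12\mathbb E[\chi(\eta);|\eta|\le b]+\tfrac19\tau^2b^2\,\mathbb E[e^{-\eta};|\eta|\le b]\\
&+n\int_\Omega\big(F(r,t)-F_*(r)\big)\,dp+n\int_{\Omega^c}\psi(t)\,dp.
\end{aligned}\tag{16}
$$

The last four terms are non-negative, which proves the first claim.

(5) *Near-equality.* Now all four terms are $o(b^{-2})$. The first of them and (14) show that $\eta\to0$ in probability. The second then gives $\tau b\to0$.

The fourth-moment inequality upgrades $\eta\to0$ to $\mathbb E\eta^4\to0$. Hence $\Delta-\kappa\to0$ and $\sum_{j\ne1}(a_j^2+\tau_j^2)\to0$. Formula (12) for these coordinates, at $\lambda=1$ and $\lambda=2$, shows that their total KL divergence tends to zero and that $\mathbb Ee^{-2\eta}\to1$.

Take $\mathbf e$ to be the first axis, $\mu=\mu_1$ and $h=b\sigma$, so that $y=\xi/b$. Then $h(1+|\mu|)=b\sigma+b|\tau|\to0$. The first coordinate has KL divergence $\log n+\kappa+o(1)$, so the identity in (5) gives $2nh\varphi(\mu)\to1$.

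For fixed $\varepsilon$, we have $\mathbb E[e^{-\eta};|\eta|>\varepsilon]=o(b^{-2})$. For $|\eta|\le b$ this follows from the $\chi$ term, and for $|\eta|>b$ from Cauchy–Schwarz and $\mathbb E\eta^4\to0$. By (15), the part of the slab where $|\eta|>\varepsilon$ is negligible.

On the rest of the slab, $\log r=b^2(y^2-1)/2+O(\varepsilon)$. There (8) and (16) give $|t-t_*(r)|\le\varepsilon$ outside a negligible set. Outside the slab, the profile in (7) is $o(1)$, and the last term of (16) gives $t\le\varepsilon$ outside a negligible set. Rescaling $\varepsilon$ proves (7). ∎

Lemma 4 says that an efficient data point occupies a thin slab of prior mass about $1/n$. A slab has two faces. We next show that, for almost all points, each face must be shared with a neighbor in the graph.

**Lemma 5.** *If a sequence of Gaussian VAEs on spread graphs has $L\le L_0+o(b^{-2})$, then $\mathrm{pc}(G)=o(n)$.*

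*Proof of Lemma 5.* By (6), Lemma 4 and Markov's inequality, all but $o(n)$ indices have $J(q_i,t_i)\le L_0+o(b^{-2})$. Call them *good*, and let $\mathbf e_i,\mu_i,h_i,y_i$ be given by Lemma 4. The pair $(\mathbf e_i,\mu_i)$ may be negated freely. The last integral in (6) is also $o(b^{-2})$.

(1) *Slabs cannot coincide.* For good $i,j$, choose signs so that $\langle\mathbf e_i,\mathbf e_j\rangle=\cos\alpha\ge0$. Then

$$
\mu_j+h_jy_j=(\mu_i+h_iy_i)\cos\alpha+\zeta\sin\alpha,\tag{17}
$$

where, under $p$, the variable $\zeta$ is standard Gaussian and independent of $y_i$. (If $\alpha=0$, take $\zeta=0$.)

Suppose that $i\ne j$ and $\alpha+|\mu_i-\mu_j|+|h_i-h_j|=o(h_i)$. Then $y_j=y_i+o(1)$ on $\{|y_i|\le\frac12,|\zeta|\le2\}$, a set of measure at least $1/(3n)$. By (7), $t_i+t_j>1$ somewhere in this set. This contradicts Lemma 2.

(2) *Faces are shared.* By compactness and the equality case for $\psi$, there is a constant $\varepsilon_0>0$ with the following property. If $t_i\in[0.1,0.9]$ and $\sum_j\psi(t_j)\ge1-\varepsilon_0$, then $t_i+t_j\ge0.96$ for some $j\ne i$. By Lemma 2, this $j$ is adjacent to $i$, and $t_j\in[0.06,0.9]$.

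The set $E=\{\sum_j\psi(t_j)<1-\varepsilon_0\}$ has measure $o(b^{-2})$, and at most five $t_i$ are positive at any point. So $E\cap\{t_i>0\}$ is negligible for all but $o(n)$ indices. Call such an index *regular* if it and its neighbors are good. Since degrees are bounded, all but $o(n)$ indices are regular.

Fix a regular $i$ and a sign $\epsilon$. The face $\{|y_i-\epsilon|\le b^{-2}\}$ has measure $(1+o(1))/(nb^2)$, and the profile in (7) lies in $[0.11,0.89]$ on it. Therefore, outside a negligible part of the face, some neighbor $j$ has $t_j\in[0.06,0.9]$. By (7) for $j$, with $\varepsilon=0.01$, this forces $\big||y_j|-1\big|\le3b^{-2}$ outside another negligible set.

There are at most three neighbors and two signs. Hence, for one neighbor $j$ and one sign $\epsilon'$, the event $|y_j-\epsilon'|\le3b^{-2}$ has conditional probability at least $1/7$ on the face. The density of $\zeta$ is bounded, so (17) gives $\sin\alpha=O(h_j/b^2)$.

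The event contains a point with $|\zeta|\le2$. Evaluating (17) there gives $|\mu_i|\le2|\mu_j|+1$, hence $(1-\cos\alpha)|\mu_i|=o(h_j)$, and then

$$
\mu_j+\epsilon'h_j=\mu_i+\epsilon h_i+o(h_i+h_j).
$$

Since $h(1+|\mu|)\to0$ for both indices, $\varphi(\mu_j)/\varphi(\mu_i)\to1$. As $2nh\varphi(\mu)\to1$ for both, $h_j/h_i\to1$. Step (1) excludes $\epsilon'=\epsilon$. We conclude that

$$
\|\mathbf e_j-\mathbf e_i\|=o(h_i),\qquad h_j=(1+o(1))h_i,\qquad\mu_j=\mu_i+(2\epsilon+o(1))h_i.\tag{18}
$$

(3) *Shared faces form long paths.* Link each regular index to its two partners from (18). Links are edges of $G$, and (18) also holds with $i,j$ exchanged and $\epsilon$ negated. By step (1), a good index has at most one link on each side. The link graph thus has maximum degree two, and all but $o(n)$ vertices have degree two. So it has $o(n)$ path components.

Suppose that it contains a cycle of bounded length. Choose the signs of the vectors $\mathbf e_j$ successively around the cycle, as in (18). The vector changes by $o(1)$ in total, so it returns to $\mathbf e_i$ and not to $-\mathbf e_i$. The two links at each vertex lie on opposite sides, so $\mu$ moves strictly in one direction at every step. It cannot return to $\mu_i$, a contradiction.

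The shortest cycle length therefore tends to infinity, and there are $o(n)$ cycles. Deleting one edge from each gives the required path cover. ∎

With these lemmas we can prove the main result.

*Proof of Theorem 1.* Use the graphs of Lemma 1, with the data and $\beta$ chosen before Lemma 3. For large $n$, they satisfy the stated conditions on norms, distances and $\beta$.

For satisfiable formulas, Lemma 3 gives $L\le L_0+o(b^{-2})$. There is a constant $c_0>0$ such that all large unsatisfiable instances have $L_{\rm G}\ge L_0+3c_0b^{-2}$. Otherwise, some sequence of them would satisfy the hypothesis of Lemma 5, contradicting $\mathrm{pc}(G)\ge\gamma_0n$. Take $\theta=L_0+c_0b^{-2}$, and recall that $b^2=4\log\log n$.

To make the input rational, move each point and $\theta$ by at most $1/n$, and change $\beta$ by a factor $1\pm1/n$. By Minkowski's inequality, this changes the loss of any VAE with $L=O(\log n)$ by $o(b^{-2})$. This proves NP-hardness.

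Finally, suppose that a training algorithm has the stated accuracy. Project the outputs of its decoder onto the unit ball, which does not increase $L$. The KL terms are explicit and the reconstruction terms are bounded by $2/\beta$. Sampling therefore estimates $L$ well enough to distinguish the two cases, with polynomial overhead. Both consequences follow, since $n\le S\,\mathrm{polylog}\,S$. ∎

It remains to prove the convergence theorem. We bound a sum over the possible histories of a code from both sides. Resampling keeps the sum bounded, while any sustained excess loss would make it large.

*Proof of Theorem 2.* Rescale the data so that $\beta=1$. Put $\lambda_i^t=(n\int k_i\,d\pi_t)^{-1}$, which lies in $[1/n,T]$ by (2). Given $\pi_t$, the expectation of a function $g$ at a new state is

$$
\int\sum_i\lambda_i^t\,k_i(\mathbf y)\,g(s\oplus i)\,d\pi_t(s).\tag{19}
$$

(1) *Histories.* Let $D_0=4\log(nT)$. Call a sequence of indices admissible if any two of its data points satisfy $\frac12\|\mathbf x-\mathbf x'\|^2\le D_0$. Let $\Gamma$ be the set of numbers $e^{j/T}/n$, $j\in\mathbb Z$, that lie in $[1/n,T]$. For an array $\omega\in\Gamma^{nT}$, define $g_T=1$ and

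$$
g_t(s)=\sum_{(i_t,\dots,i_{T-1})\text{ admissible}}\ \prod_{r=t}^{T-1}\omega^r_{i_r}k_{i_r}(\mathbf y_r),
$$

where $s_t=s$, $s_{r+1}=s_r\oplus i_r$, and $\mathbf y_r$ is the code of $s_r$.

Put $H=nT^{D_0+2}$. The assumption on $m$ gives $m\ge(TH)^2\log(T|\Gamma|^{nT}/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the average $\int g_{t+1}\,d\hat\pi_{t+1}$ is at least its expectation (19) minus $\sup g_{t+1}/(TH)$, for all $t$ and all $\omega$.

On this event, let $\omega$ be the realized array $\lambda$ rounded down to $\Gamma$, and put $Z_t=\int g_t\,d\pi_t$. Suffixes of admissible sequences are admissible, so

$$
Z_t\le\frac{Z_{t+1}}{1-1/T}+\frac{\sup g_{t+1}}{TH}.\tag{20}
$$

(2) *Upper bound.* For points $\mathbf u_1,\dots,\mathbf u_l$, let $W=\min_{\mathbf y}\frac12\sum_j\|\mathbf u_j-\mathbf y\|^2$. Adding a point $\mathbf u$ to $a$ points with mean $\mathbf y$ increases this quantity by $\frac a{a+1}\cdot\frac12\|\mathbf u-\mathbf y\|^2$. Hence, from any initial state, the product of the kernels along $\mathbf u_1,\dots,\mathbf u_l$ is at most $e^{-W}$.

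If the sequence is admissible, the product along $\mathbf u_2,\dots,\mathbf u_l$ from the state $(\mathbf u_1,1)$ is at least $\exp(-W-D_0\sum_{j=2}^l1/j)\ge e^{-W}T^{-D_0}$. This is the familiar logarithmic regret of the running mean [26]. Comparing terms, we get for $t<T$

$$
\sup g_t\le T^{D_0+1}\,n\int g_{t+1}\,d\nu\le HZ_{t+1}.
$$

Together with (20), this gives $Z_t\le(1+3/T)\max_{r>t}Z_r$. Since $Z_T=1$, we have $\log Z_0\le3$.

(3) *Lower bound.* Let $\pi_*$ attain $L_*$. Optimality in the direction of the point mass at $\mathbf x_i$ gives $\int k_i\,d\pi_*\ge1/n$. The truncation $\bar k_i=k_i\mathbf 1\{k_i\ge1/(nT)\}$ therefore keeps a fraction at least $1-1/T$ of this integral.

Let $I$ be a uniform index and, given $I=i$, let $\mathbf Y$ have law proportional to $\bar k_i\,d\pi_*$. Write $\mathcal I$ for their mutual information, and put $D=\frac12\mathbb E\|\mathbf x_I-\mathbb E[\mathbf x_I\mid\mathbf Y]\|^2$. Bounding $\mathcal I$ by the mean KL divergence from $\pi_*$ gives

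$$
\mathcal I+D\le-\frac1n\sum_i\log\int\bar k_i\,d\pi_*\le L_*+\frac2T.
$$

Given $\mathbf Y$, draw $I_{-1},I_0,\dots,I_{T-1}$ independently from the conditional law of $I$. This sequence is admissible, and its entropy is at least $\log n+T(\log n-\mathcal I)$.

Use it as a history started at $(\mathbf x_{I_{-1}},1)$. Then $\mathbf y_t$ is a mean of $t+1$ conditionally independent points, so $\frac12\mathbb E\|\mathbf x_{I_t}-\mathbf y_t\|^2=(1+\frac1{t+1})D$. Also $\mathbb E\log\omega^t_{I_t}\ge L(\pi_t)-\log n-1/T$. Applying Jensen's inequality with this distribution to the sum that defines $Z_0$, we obtain

$$
3\ge\log Z_0\ge\sum_{t<T}L(\pi_t)-1-T(\mathcal I+D)-D(1+\log T).
$$

The theorem follows from $\mathcal I+D\le L_*+2/T$ and $D\le L_*+1$. ∎

## 6 Conclusion

We have shown that maximizing the ELBO of a Gaussian VAE is NP-hard, however large the networks and the latent space are. On our instances, Gaussian posteriors pack most efficiently as locally parallel slabs, and finding the best order of the slabs is a path cover problem. With a categorical encoder, resampled stochastic gradient descent reaches the global optimum at quasi-polynomial width.

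The hardness result is a worst-case statement about one stochastic layer and a fixed decoder variance, and we do not know whether a constant gap in nats is also NP-hard. It implies that, unless NP ⊆ BPP, a polynomial-time global convergence theorem for this model needs assumptions on the data that go beyond boundedness and separation.
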